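# Additive Sampling Laws for Constrained Simulation Optimization with Separately Simulated Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best of $r$ systems is to be selected subject to $s$ stochastic constraints, within a fixed budget. The objective and each constraint are simulated separately, at unit cost per replicate. The outputs are independent and light-tailed, and their distributions are unknown. A fixed allocation can guarantee only a fraction $1/(r(s+1))$ of the error exponent of the best allocation for the true distributions. We prove that the largest fraction a sequential procedure can guarantee is $(1+o(1))/(r+s)$ as $r+s\to\infty$. We also measure performance against the separation $\kappa$ of an instance, a large-deviations form of the indifference zone. The best exponent that can be guaranteed on all instances is then $\kappa/V$, where
$$V=r+s+\frac{rs}{r+s}+O(\sqrt s).$$
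The procedures use only comparisons of sample means. The lower bounds already hold for normal outputs with unknown variances.

## 1. Introduction

Constrained simulation optimization on a finite set asks for the system with the best expected objective among those that meet several requirements in expectation. Hunter and Pasupathy [2013] found the allocation that makes the probability of false selection decay fastest, for general light-tailed outputs. Two obstacles limit its use.

The first is that the allocation depends on the unknown distributions. Estimating it consistently does not deliver its rate. For unconstrained normal systems with unknown variances, Li and Wan [2026] show that consistent procedures which track the optimal allocation have error exponent zero.

The second is that each run must return the objective and all constraints together. Hunter and Pasupathy note that their framework does not cover other ways of observing. Yet cost, reliability and performance under different stress scenarios often come from different simulations. Separate simulation also offers a large saving. One violated constraint disqualifies a system, so at most $r+s$ of the $r(s+1)$ outputs are needed to justify the answer. The experimenter does not know which they are, and an unlucky sample can hide them.

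This leads to two questions.

**Q.1** With separately simulated outputs and unknown distributions, how much of the optimal static rate can a procedure guarantee?

**Q.2** How large a budget guarantees correct selection, and does it grow with the product or with the sum of $r$ and $s$?

Both answers are additive in $r$ and $s$, and we identify the worst-case leading terms.

### 1.1 This Work in Context

Table 1 places the problem among earlier work.

*Table 1: Constrained selection, by type of procedure and mode of observation.*

| Procedure | Outputs observed together | Outputs simulated separately |
|---|---|---|
| Fixed allocation, known distributions | Lee et al. [2012]; Hunter and Pasupathy [2013] | Formula (1) below |
| Sequential, random budget | Andradóttir and Kim [2010] | Cai and Kandasamy [2025]; Zhu et al. [2026] |
| Sequential, fixed budget | Faizal and Nair [2022] | Mukherjee and Moharir [2026]; this paper |

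The large-deviations approach goes back to Glynn and Juneja [2004]. Cai and Kandasamy [2025] and Zhu et al. [2026] study sample size at a prescribed confidence under distributional assumptions. Mukherjee and Moharir [2026] give gap-dependent bounds for a related model whose objective aggregates the constrained attributes.

Our criterion is a worst-case ratio of exponents, as in Komiyama et al. [2022] and Degenne [2023]; see also Goldberger [2026]. Degenne shows that equal allocation is optimal in this sense for deciding whether a single system is feasible. With many systems and many constraints, it is far from optimal.

Several ideas below have precedents.

- Sampling all outputs of the leader and one output of each rival is the pattern of Li, Wan and Hong [2025] for robust selection. They prove consistency and show that only additively many outputs are sampled infinitely often.
- Analysis through last exit times of sample means appears in Li, Fan and Hong [2025].
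- Checking certificates against a bounded number of errors goes back to Kenyon and Yao [1990]. The sweep in Algorithm 2 resembles the game-tree search of Stockman [1979].
- Komiyama et al. [2022] use time-varying changes of measure in an abstract minimax bound. Our lower bound constructs an explicit one.

### 1.2 Problem Statement

There are $r\ge2$ systems and $s\ge1$ constraints. Output $(i,0)$ is the objective of system $i$, with mean $h_i$. For $1\le j\le s$, output $(i,j)$ is a constraint with mean $g_{ij}$. After shifting the thresholds to zero, the problem is
$$\text{Problem }P:\qquad \arg\min_{i\le r} h_i\quad\text{s.t.}\quad g_{ij}\ge0\ \text{ for all }1\le j\le s .$$
We assume it has a unique solution $b$. An *instance* $\nu$ specifies the laws of all outputs.

For each budget $n$, a *procedure* requests at most $n$ replicates, one output at a time, and then selects a system. It may be adaptive and randomized. With $FS$ the event that the selection is not $b$, its exponent is
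$$e(\nu)=\liminf_{n\to\infty}-\frac1n\log P_\nu\{FS\}.$$

Section 3 defines two benchmarks, the optimal static rate $z^*(\nu)$ and the separation $\kappa(\nu)$. We study
$$V^*(r,s)=\inf\{c:\text{ some procedure has }e(\nu)\ge z^*(\nu)/c\text{ for all }\nu\},$$
and the number $V(r,s)$ defined in the same way with $\kappa$ in place of $z^*$.

### 1.3 Organization

Section 2 states the contributions, and Section 3 fixes notation. Section 4 bounds the probability of misleading samples. Section 5 gives the procedures, and Section 6 gives the lower bounds and the resulting laws. Examples and closing remarks follow in Sections 7 and 8. The two longest proofs are in the Appendix.

## 2. Contributions

Write $\Phi(r,s)=r+s+rs/(r+s)$. The following hold for independent light-tailed outputs.

**C.1** We prove that $V^*(r,s)=(r+s)\big(1+O((r+s)^{-1/3})\big)$. For fixed allocations the corresponding number is exactly $r(s+1)$.

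**C.2** We prove that $|V(r,s)-\Phi(r,s)|\le3\sqrt s+3$ for all $r$ and $s$. If $r\to\infty$ and $s=o(\sqrt r)$, then $V(r,s)=r+2s-o(1)$.

**C.3** We give a finite-sample rule. On every instance with $\kappa>J$, it selects correctly with probability at least $1-\delta$, using a deterministic budget. For fixed $J$ that budget has order $rs\log(r+s)+(r+s)\log(1/\delta)$.

None of the procedures estimates a variance or a rate function.

## 3. Preliminaries

### 3.1 Assumptions

**Assumption 1.** *The replicates of each output are i.i.d., and different outputs are independent.*

**Assumption 2.** *The cumulant generating function $\Lambda_{ij}$ of each output is finite near zero.*

### 3.2 Notation and Conventions

The upper and lower tail rates of output $(i,j)$ are
$$I^+_{ij}(x)=\sup_{\theta\ge0}\{\theta x-\Lambda_{ij}(\theta)\},\qquad I^-_{ij}(x)=\sup_{\theta\le0}\{\theta x-\Lambda_{ij}(\theta)\}.$$
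The first is nondecreasing in $x$ and the second is nonincreasing.

For positive proportions $\alpha_{ij}$ summing to one, let
$$z(\alpha)=\min\Big\{\min_{j\ge1}\alpha_{bj}I^-_{bj}(0),\ \min_{i\ne b}\Big[\inf_x\big(\alpha_{b0}I^+_{b0}(x)+\alpha_{i0}I^-_{i0}(x)\big)+\sum_{j\ge1}\alpha_{ij}I^+_{ij}(0)\Big]\Big\}.\tag{1}$$
This is the rate in Theorem 3 of Hunter and Pasupathy [2013], with a separate proportion for each output. We define $z^*=\sup_\alpha z(\alpha)$.

Each algorithm begins with $n_0\ge1$ replicates of every output. An output is at *depth* $d$ when it has $n_0+d-1$ replicates, and $\bar X_{ij}(d)$ is their mean.

A system *looks feasible* if all its current constraint means are nonnegative. Its *value* $\hat v_i$ is its current objective mean if it looks feasible, and $+\infty$ otherwise. Its *weak output* is its first constraint with a negative current mean, or its objective if there is no such constraint. Ties are always broken by index.

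A *certificate* consists of a level $x\in\mathbb R$ and one output of each system $i\ne b$, called its *witness*. It involves $r+s$ outputs: the witnesses and the $s+1$ outputs of $b$. Table 2 says when each of them misleads.

*Table 2: The outputs of a certificate. Here $x+$ denotes a right limit.*

| Output | Misleads at depth $d$ if | Rate |
|---|---|---|
| $(b,0)$ | $\bar X_{b0}(d)>x$ | $I^+_{b0}(x+)$ |
| $(b,j)$, $j\ge1$ | $\bar X_{bj}(d)<0$ | $I^-_{bj}(0)$ |
| witness $(i,0)$ | $\bar X_{i0}(d)\le x$ | $I^-_{i0}(x)$ |
| witness $(i,j)$, $j\ge1$ | $\bar X_{ij}(d)\ge0$ | $I^+_{ij}(0)$ |

The *strength* of a certificate is the least of its $r+s$ rates. The *separation* $\kappa$ is the supremum of the strengths of all certificates.

For example, take normal outputs of unit variance. Suppose $b$ meets every constraint with margin $\Delta$, and each rival is either worse by $2\Delta$ or violates some constraint by $\Delta$. Then $\kappa\ge\Delta^2/2$.

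Certificates are used only in the analysis. Two facts follow from the definitions.

- **(O1)** If $\hat v_b>x$, the weak output of $b$ misleads at its current depth.
- **(O2)** If $i\ne b$ and $\hat v_i\le x$, the witness of $i$ misleads at its current depth.

## 4. Rate of Decay of the Probability of Misleading Samples

Fix a certificate. For each of its outputs $o$, let $T_o$ be the last depth at which $o$ misleads along its infinite sequence of replicates. Set $T_o=0$ if it never misleads, and put $T=\sum_oT_o$. These variables do not depend on how a procedure samples.

**Lemma 1.** *If output $o$ has rate at least $J>0$, then $P\{T_o\ge t\}\le e^{-J(n_0+t-1)}$ for all integers $t\ge1$. If the certificate has strength at least $J$, then for $0<\eta<1$,*
$$P\{T\ge m\}\le\exp\Big\{-(1-\eta)Jm+\frac{r+s}{\eta}\,e^{-J(n_0-1)}\Big\}.\tag{2}$$

*Proof.* Let $S_N$ be the sum of the first $N$ replicates. Take $\theta\ge0$ with $\theta y-\Lambda(\theta)\ge0$. If $S_N\ge Ny$ for some $N\ge N_0$, the mean-one martingale $\exp\{\theta S_N-N\Lambda(\theta)\}$ reaches $\exp\{N_0(\theta y-\Lambda(\theta))\}$. By the maximal inequality and optimization over $\theta$, this has probability at most $e^{-N_0I^+(y)}$. Lower tails are symmetric, and for $(b,0)$ we let $y\downarrow x$. This proves the first claim.

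Now put $\theta=(1-\eta)J$. Then
$$Ee^{\theta T_o}=1+\sum_{t\ge1}\big(e^{\theta t}-e^{\theta(t-1)}\big)P\{T_o\ge t\}\le1+e^{-J(n_0-1)}\int_0^\infty\theta e^{-(J-\theta)u}\,du\le1+\frac{e^{-J(n_0-1)}}{\eta}.$$
The $T_o$ are independent, so Markov's inequality gives (2). □

Suppose a procedure uses at most $cm+O(1)$ replicates and is correct whenever $T<m$ for some certificate. By (2), it has $e(\nu)\ge\kappa(\nu)/c$. The next lemma relates this to the static benchmark.

**Lemma 2.** *For $0<z<z^*$ there is a certificate of strength at least $z$ whose witness rates $W_i$ satisfy $\sum_{i\ne b}1/W_i\le1/z$. In particular, $\kappa\ge z^*$ and $V^*\le V$.*

*Proof.* Choose $\alpha$ with $z(\alpha)>z$, and let $x=\sup\{y:I^+_{b0}(y)\le z\}$. This is finite by Assumption 2. Lower semicontinuity gives $I^+_{b0}(x)\le z\le I^+_{b0}(x+)$. By (1), $I^-_{bj}(0)\ge z$ for $j\ge1$.

For $i\ne b$, choose the witness with the largest rate $W_i$ at level $x$. Formula (1) gives $z\le\alpha_{b0}z+W_i\sum_{j\ge0}\alpha_{ij}$. Hence
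$$\frac1{W_i}\le\frac{\sum_{j\ge0}\alpha_{ij}}{(1-\alpha_{b0})z}.$$
Summing over $i\ne b$ gives the stated bound, which also implies $W_i\ge z$. □

## 5. Sequential Allocation Strategies

Each algorithm has an integer parameter $m\ge1$. Given a budget $n$, take the largest $m$ that its budget bound allows.

### 5.1 A Strategy for Few Constraints

**Algorithm 1.**

1. Take $n_0$ replicates of every output. Make every system active, and set all counters $\lambda_k$ and $a_{kj}$ to zero.
2. While at least two systems are active, play a round:
   - Add one to $\lambda_i$, where $i$ is the active system of smallest value.
   - For every other active system $k$, add one to $a_{kj}$, where $(k,j)$ is its weak output.
   - Sample until every output $(k,j)$ has depth $1+\max(a_{kj},\lambda_k)$.
   - Deactivate each $k$ with $\sum_ja_{kj}=m$.
3. Select the remaining system.

**Theorem 1.** *Algorithm 1 uses at most $r(s+1)n_0+(r+2s)m$ replicates. It selects $b$ whenever $T<m$.*

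*Proof.* Say that system $i$ wins a round and the other active systems lose it. Two systems that are both active after $t$ rounds have at least $t$ losses between them, so $t\le2m-2$. There are therefore fewer than $2m$ rounds. Also $\lambda_k\le m$, because $m$ wins deactivate all rivals.

Beyond its initial sample, system $k$ receives
$$\sum_{j=0}^s\max(a_{kj},\lambda_k)=(s+1)\lambda_k+\sum_{j=0}^s(a_{kj}-\lambda_k)^+\le s\lambda_k+m$$
replicates. Summing over $k$ gives the budget bound.

Consider a round that $b$ loses to $i$. If $\hat v_b>x$, charge the round to the weak output of $b$. Otherwise $\hat v_i\le x$, and we charge it to the witness of $i$. By (O1) and (O2), the charged output is misleading.

When an output $o$ is charged for the $c$th time, the corresponding counter $a_{bj}$ or $\lambda_i$ is already at least $c-1$. Its depth is then at least $c$, so $T_o\ge c$. Thus $b$ loses at most $T<m$ rounds and stays active. □

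### 5.2 A Strategy for Many Constraints

Algorithm 1 can waste replicates on the constraints of a leader that is later overtaken. Postponing those replicates carries a different risk. The leaders may turn out to be infeasible one after another, which wastes the replicates spent on their objectives.

Suppose the leader's constraints are sampled at a fraction $\rho$ of the pace of the objectives. In units of $m$, the two losses are roughly $\rho s$ and $(1-\rho)r$. They are equal at $\rho=r/(r+s)$, where both are $rs/(r+s)$. Algorithm 2 achieves this balance.

Put $L=\lceil rm/(r+s)\rceil$ and $q=\lceil m/\sqrt s\rceil$. Both are at most $m$. The *leader* is the system of smallest value. There are two operations.

- To *probe* $k$, advance its weak output by one depth.
- To *audit* $k$, advance all its outputs by one depth. If this is its $q$th audit, also advance its objective to depth $m$.

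An objective at depth $m$ is *frozen*, and instructions to advance it are ignored.

From the data seen so far, define the following, with an empty maximum equal to zero.

- $E_k$ is the sum over $j\ge1$ of the largest depth at which $\bar X_{kj}<0$.
- $D_k(y)$ is the largest depth at which $\bar X_{k0}>y$.
- $G_k(y)$ is the number of audits of $k$ begun when $\hat v_k\le y$.

The *score* of $k$ at level $y$ is
$$S_k(y)=E_k+D_k(y)+\sum_{i\ne k}G_i(y).$$
We call $k$ *alive at* $y$ if $S_k(y)<m$. Scores never decrease over time.

**Algorithm 2.** Take $n_0$ replicates of every output.

*Stage 1.* For blocks $t=1,\dots,L$, probe every system $p_t=\lfloor tm/L\rfloor-\lfloor(t-1)m/L\rfloor$ times, and then audit the leader.

*Stage 2.* While at least two systems are alive at some level, perform this step:

- Let $y$ be the smallest level at which some system is alive.
- If the leader has value at most $y$, audit it. Otherwise, probe a system that is alive at $y$.

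Finally, select the system that is still alive, or any system if none is.

**Theorem 2.** *Algorithm 2 is well defined and uses at most*
$$r(s+1)n_0+\big(\Phi(r,s)+3\sqrt s+3\big)m+r+2s$$
*replicates. It selects $b$ whenever $T<m$.*

*Proof.* See the Appendix. □

### 5.3 A Strategy for the Static Benchmark

By Lemma 2, only a few witnesses can have rates close to $z^*$. A small initial sample therefore prevents a long succession of false leaders.

**Algorithm 3.** Let $k=\lceil(r(s+1))^{1/3}\rceil$ and $n_0=\lceil m/k^2\rceil$.

1. Take $n_0$ replicates of every output, and probe every system $m$ times, without freezing.
2. Keep the $\min(k,r)$ systems of smallest value.
3. Run Algorithm 2 on them, with fresh replicates, initial sample size one and the same $m$.

**Theorem 3.** *On every instance, Algorithm 3 satisfies*
$$e(\nu)\ge\frac{z^*(\nu)}{r+s+3(r(s+1))^{1/3}+3\sqrt s+5}.$$

*Proof.* Since $\Phi(\min(k,r),s)\le2k+s$, the algorithm uses at most
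$$\big(r(s+1)/k^2+r+2k+s+3\sqrt s+3\big)m+O(1)$$
replicates. The coefficient of $m$ is at most the stated denominator.

Fix $0<z<z^*$ and take the certificate of Lemma 2. We claim that $T<m$ implies $\hat v_b\le x$ after Step 1.

A probe cannot make a feasible-looking system look infeasible. So if $b$ looks infeasible at the end of Step 1, all its $m$ probes were made at misleading depths, and $T\ge m$. If $b$ looks feasible but $\hat v_b>x$, then $T_{b0}$ exceeds its number of objective probes. Its constraint probes number at most $\sum_{j\ge1}T_{bj}$, so again $T\ge m$. This proves the claim.

If $\hat v_b\le x$ and $b$ is discarded, then by (O2) some set $K$ of $k$ rivals have misleading witnesses. The Cauchy–Schwarz inequality gives
$$\sum_{i\in K}W_i\ge k^2\Big/\sum_{i\in K}W_i^{-1}\ge k^2z.$$
By Lemma 1 and independence, such a set exists with probability at most $\binom rk e^{-n_0k^2z}\le\binom rke^{-mz}$.

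If $b$ is kept, Step 3 fails only if $T\ge m$ for the fresh replicates. Together with (2), these bounds give $P\{FS\}\le e^{-mz+o(m)}$. Let $z\uparrow z^*$. □

## 6. Optimality and Implementation

### 6.1 The Sampling Laws

**Theorem 4.** *The following hold even if only normal instances, with unknown variances, are considered.*

*(i) $V^*(r,s)\ge r+s$.*

*(ii) $V(r,s)\ge\Phi(r,s)-s(2\sqrt r+3)/(r+s)$.*

*(iii) If a procedure fixes its sample sizes in advance and has $e\ge z^*/c$ on all instances, then $c\ge r(s+1)$, whatever its selection rule.*

*Proof.* See the Appendix. □

Part (iii) is sharp. Under equal allocation, the system of smallest value is $b$ unless a certificate output misleads at its final depth. The exponent is therefore at least $\kappa/(r(s+1))\ge z^*/(r(s+1))$.

Combining Lemmas 1 and 2 with Theorems 1–4 gives the main result.

**Theorem 5.** *Under Assumptions 1 and 2, for all $r\ge2$ and $s\ge1$,*
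$$r+s\ \le\ V^*(r,s)\ \le\ \min\big\{r+2s,\ \ r+s+3(r(s+1))^{1/3}+3\sqrt s+5\big\},$$
$$\Phi(r,s)-\frac{s(2\sqrt r+3)}{r+s}\ \le\ V(r,s)\ \le\ \min\big\{r+2s,\ \ \Phi(r,s)+3\sqrt s+3\big\}.$$

Statement C.1 follows because $r(s+1)\le(r+s)^2$. For C.2, the inequality $2\sqrt{rs}\le r+s$ shows that the subtracted term is at most $\sqrt s+3$. Also,
$$0\le r+2s-V(r,s)\le\frac{s(s+2\sqrt r+3)}{r+s},$$
which tends to zero when $s=o(\sqrt r)$. In that regime the constant of Algorithm 1 is optimal up to an additive $o(1)$.

### 6.2 A Sample-Size Rule

**Corollary 1.** *Let $J>0$ and $\delta,\eta\in(0,1)$, and put*
$$n_0=1+\Big\lceil\frac{\log((r+s)/\eta)}{J}\Big\rceil,\qquad m=\Big\lceil\frac{1+\log(1/\delta)}{(1-\eta)J}\Big\rceil.$$
*Algorithms 1 and 2 have $P\{FS\}\le\delta$ on every instance with $\kappa>J$, within the budgets of Theorems 1 and 2. Conversely, for every fixed $J>0$ and every procedure,*
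$$\sup_{\nu:\ \kappa(\nu)>J}P_\nu\{FS\}\ge\exp\{-Jn/(r+s)-o(n)\}.$$

*Proof.* The first statement follows from (2). The converse is proved in the Appendix. □

## 7. Numerical Examples

The figures below are evaluations of the proved bounds.

**Example 1.** Let all outputs be normal with unit variance. System $b$ meets every constraint with margin $\Delta$. Each rival has a better objective but violates exactly one constraint, by $\Delta$. Then $\kappa=\Delta^2/2$ and $z^*=\kappa/(r+s-1)$, while equal allocation has rate $\kappa/(r(s+1))$.

With $r=100$ and $s=10$, equal allocation attains less than 10% of $z^*$. Algorithm 1 attains at least $109/120$ of $z^*$, which is over 90%. It is not told $\Delta$, the variances or which constraints are violated.

**Example 2.** Table 3 evaluates Theorem 5, rounding outward. Its last row shows that $V^*$ and $V$ can differ.

*Table 3: Bounds on the two constants.*

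| $r$ | $s$ | Fixed allocation | $V^*$ | $V$ |
|---|---|---|---|---|
| 100 | 5 | 600 | 105 to 110 | 108.6 to 110 |
| 1000 | 10 | 11,000 | 1010 to 1020 | 1019.2 to 1020 |
| 900 | 900 | 810,900 | 1800 to 2175 | 2218 to 2343 |

## 8. Summary and Concluding Remarks

With separately simulated outputs, sequential sampling reduces the worst-case cost of constrained selection from $r(s+1)$ to order $r+s$, without knowledge of the distributions. To first order, the constant is $r+s$ against the optimal static rate and $r+s+rs/(r+s)$ against the separation.

Three limits of the results should be kept in mind.

(i) The laws describe worst-case ratios. They do not say that the algorithms are best on each instance, and the lower-order terms are not determined in general.

(ii) The lower bound that produces $rs/(r+s)$ uses instances with large separation and very unequal variances. At a fixed separation we prove only the lower bound $r+s$ of Corollary 1.

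(iii) Outputs are independent and equally costly. Common random numbers and unequal costs are not treated.

## Appendix

### A.1 Proof of Theorem 2

Let $\lambda_k$ be the number of audits of $k$ so far, and $d_k$ the depth of its objective.

**Basic facts.** Each constraint of $k$ has depth greater than $\lambda_k$. Hence
$$E_k>\lambda_k\quad\text{whenever $k$ looks infeasible.}\tag{3}$$

The probes of a given constraint occur at distinct depths, each with a negative mean. So the constraint probes of $k$ number at most $E_k$. Stage 1 probes each system $m$ times. Throughout Stage 2, therefore,
$$E_k+d_k\ge m.\tag{4}$$
This is also true when the objective is frozen, since then $d_k=m$.

By (4), no system is alive at a level below all the current objective means. Each score is a right-continuous step function of $y$ with finitely many jumps. So the smallest alive level exists, and it does not decrease from one step to the next.

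Every Stage 2 probe falls on a constraint. Indeed, the probed system has $\hat v_k>y$. If it looked feasible, we would have $D_k(y)=d_k$, and by (4) it would not be alive at $y$.

**Correctness.** Suppose $T<m$ for a certificate of level $x$. Clearly $E_b+D_b(x)\le\sum_{j\ge0}T_{bj}$.

By (O2), an audit of $i\ne b$ begun with $\hat v_i\le x$ finds its witness misleading. That witness is not frozen, since this would give $T\ge m$. So these audits occur at distinct misleading depths of the witness, and $G_i(x)$ is at most its last misleading depth. Thus $S_b(x)\le T<m$ at all times, and $b$ is selected when the algorithm stops.

**Budget.** The remaining bounds hold for arbitrary data. We prove them for any finite initial segment of Stage 2, which also proves termination.

Let $y^*$ be the level at the last probe in the segment. Let $F$ be the number of Stage 1 audits begun at a value at most $y^*$. Set $F=0$ if the segment contains no probe.

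*Step 1: the segment contains at most $sF+2L+r$ probes.*

Suppose $k$ is probed $\pi_k\ge1$ times in the segment. Consider the moment before its last probe, made at a level $y\le y^*$, and evaluate $D_k(y)$ and $S_k(y)$ at that moment. Let $\lambda_k'$ be the number of Stage 1 audits of $k$.

Call an objective probe of $k$ *low* if it was made at a depth greater than $D_k(y)$, whether or not it was ignored. Let $\ell$ be the number of low probes. The other objective probes occurred at distinct depths at most $D_k(y)<m$. Hence
$$E_k+D_k(y)\ge m+\pi_k-1-\ell.$$

Let $B$ be the set of blocks that contain a low probe of $k$. At the audit closing such a block, $k$ still looks feasible and its objective mean is at most $y$. That audit therefore begins at a value at most $y$. It follows that $|B|\le F$ and $\sum_{i\ne k}G_i(y)\ge|B|-\lambda_k'$. Since $S_k(y)\le m-1$,
$$\pi_k\le\ell-|B|+\lambda'_k.$$

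Suppose $t\in B$, $t<L$, and the audit closing block $t$ is not of $k$. Then the first probe of $k$ in block $t+1$ is low; such a probe exists because $L\le m$. So $B$ consists of at most $\lambda_k'+1$ runs of consecutive blocks.

A run of $u$ blocks contains at most $um/L+1$ probes of $k$. Hence $\ell\le|B|m/L+\lambda_k'+1$. As $m/L\le1+s/r$, we obtain
$$\pi_k\le Fs/r+2\lambda'_k+1.$$
Summing over $k$ completes Step 1.

*Step 2: the segment contains $N\le m+q-F$ audits.*

This is clear for an empty segment. Otherwise, consider the moment before its last step. At least two systems are alive, so some $k$ other than the current leader is alive at some level $y$. This $y$ is at least every level used in the segment.

Mark the $F$ Stage 1 audits above and all the Stage 2 audits performed so far. At least $F+N-1$ audits are marked, and each began at a value at most $y$. We claim that at most $E_k+q$ marked audits are of $k$.

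The claim is immediate unless $\lambda_k>\max(E_k,q)$, so assume this inequality. The objective of $k$ was then frozen before its latest audit. By (3), $k$ has looked feasible ever since that audit. Its value since then has been its frozen objective mean, say $v$.

That latest audit cannot have been in Stage 2. Otherwise, it left all values unchanged, and the level did not decrease. So $k$ would be the leader and be audited at every later step, contrary to the choice of $k$. Hence all audits of $k$ were in Stage 1.

If $F=0$, none of them is marked. If $F>0$, the segment contains a probe. At its last probe all values exceeded $y^*$, so $v>y^*$. Every audit of $k$ after its $q$th began at value $v$ or $+\infty$, and is therefore unmarked. This proves the claim.

Consequently,
$$m-1\ge S_k(y)\ge E_k+(F+N-1)-(E_k+q),$$
which completes Step 2.

*Step 3: adding up.*

The audits of $k$, including the advance to depth $m$, use at most $(m/q)\lambda_k$ objective replicates. Indeed, they use at most $\lambda_k$ if $\lambda_k<q$, and at most $m$ otherwise. There are $L+N\le2m+q$ audits in all, so together they use at most $(2\sqrt s+1)m$ objective replicates.

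Beyond the initial sample, the total is at most
$$rm+(sF+2L+r)+s(L+m+q-F)+(2\sqrt s+1)m.$$
The terms in $F$ cancel. The bounds $L\le m$, $sL\le rsm/(r+s)+s$ and $sq\le\sqrt s\,m+s$ now give the theorem. □

### A.2 A Change of Measure

A *script* answers the requests of a procedure. It draws each output from a baseline law until a stopping time. Afterwards it draws each output from a law chosen, according to the history, from a finite list. The script may depend on $n$, but the baseline laws and the list may not.

For an instance $\nu$, let $C_n(\nu)$ be the sum over all replicates drawn of
$$\mathrm{KL}\big(\text{law used by the script}\ \big\|\ \text{law of that output under }\nu\big).$$

**Lemma 3.** *Let $\mathcal H$ be a finite set of instances for which these divergences are finite. Suppose that on every run of the script, two members of $\mathcal H$ with different best systems have $C_n\le cn+O(1)$. Then $\max_{\nu\in\mathcal H}P_\nu\{FS\}\ge e^{-cn-o(n)}$.*

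*Proof.* Let $Q$ be the law of the history under the script, including any randomization by the procedure. Put $R_\nu=\log(dQ/dP_\nu)$.

Generate in advance an i.i.d. stream for every pair of output and script law. Then $R_\nu-C_n(\nu)$ is a sum of finitely many centered random walks, each run for at most $n$ steps. By the strong law, for each $\varepsilon>0$,
$$Q\{R_\nu\le C_n(\nu)+\varepsilon n\text{ for all }\nu\in\mathcal H\}\to1.$$
The selection is wrong for at least one of the two members. For large $n$, therefore,
$$\sum_{\nu}P_\nu\{FS\}\ge e^{-(c+2\varepsilon)n}\sum_\nu Q\{\text{selection wrong for }\nu,\ R_\nu\le(c+2\varepsilon)n\}\ge\tfrac12e^{-(c+2\varepsilon)n}.$$
Since $\mathcal H$ is finite and $\varepsilon$ is arbitrary, the lemma follows. □

### A.3 Proof of Theorem 4 and the Converse in Corollary 1

**The instances.** Let $A$ be large. In the baseline instance, every constraint is $N(A^2,1)$ and the objective of system $i$ is $N(iA^2,1)$. Its best system is 1. The other instances replace some of these laws by
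$$N_1^\pm=N(\pm A^4,A^6),\qquad N_2^\pm=N(\pm A^6,A^{10}),\qquad N_0=N(0,A^8),$$
where the second argument is the variance.

The formula for the divergence between normal laws gives the following as $A\to\infty$.

- The divergence from a baseline law to $N_1^\pm$ or $N_2^\pm$, and from $N_1^-$ to $N_2^\pm$, is $(1+o(1))A^2/2$.
- The divergence from a baseline law or $N_1^-$ to $N_0$ is $O(\log A)$.

These are the only mismatches between a script and the instances compared with it below.

Define the *price* of an instance as the number of replicates that the script drew from a law different from that instance's law, ignoring outputs to which it assigns $N_0$. Then
$$C_n(\nu)\le\tfrac12A^2\big(\operatorname{price}(\nu)+\varepsilon_An\big),\qquad\varepsilon_A\to0\text{ as }A\to\infty.\tag{5}$$

Let $\mathcal H$ contain all the instances named below, for all choices of the indices. Each has $\kappa\ge(A-1)^2/2$ for large $A$. To see this, take the level to be $(b+\frac12)A^2$, $0$ or $-A^5$, according as the objective of the best system $b$ is baseline, $N_1^-$ or $N_2^-$. Take the violated constraint as the witness of an infeasible rival, and the objective as the witness of a feasible one.

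**Part (i).** Use the script that always draws from the baseline. The baseline instance has price zero. Consider $r+s$ alternatives, each changing one output:

- $(1,j)$ to $N_1^-$, for $1\le j\le s$;
- $(1,0)$ to $N_1^+$;
- $(i,0)$ to $N_1^-$, for $2\le i\le r$.

System 1 is best in none of them, and one of them has price at most $n/(r+s)$.

By monotonicity of the tail rates, $z(\alpha)$ is at least the minimum, over the outputs of any certificate, of proportion times rate. In the certificates above, unchanged outputs have rate at least $A^4/8$. Give the changed output proportion $1-1/A$ and spread the rest equally. This shows that $z^*\ge(1-o(1))A^2/2$ for each alternative. Equal allocation shows the same for the baseline.

By Lemma 3 and (5), one of these instances has $e\le\frac12A^2(1/(r+s)+\varepsilon_A)$. Letting $A\to\infty$ proves (i).

**Part (iii).** Some output receives at most $n/(r(s+1))$ replicates for infinitely many $n$. Relabel its system as system 1. Apply the preceding argument along those $n$, using the baseline and the alternative that changes this output.

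**Part (ii).** The claimed bound equals $r+s+s(r-2\sqrt r-3)/(r+s)$. For $r\le9$ it is at most $r+s$, so it follows from (i) and Lemma 2. Let $r\ge10$, and put
$$k=\lceil\sqrt r\rceil,\qquad\rho=\frac{r-k-3}{r+s-2}\in(0,1),\qquad v=r+s+s\rho\Big(1-\frac1k\Big).$$
Since $(1-1/k)(r-k-3)\ge r-2\sqrt r-3>0$, it suffices to prove $V\ge v$.

Fix $0<c<v$ and let $m=\lceil n/c\rceil$, so that $n<vm$. Call an instance *cheap* if its price is less than $m$. We construct a script on every run of which two cheap instances have different best systems.

Draw from the baseline until the first time $\tau$ at which exactly $k$ of the systems $2,\dots,r$ have fewer than $m$ objective replicates. If the procedure stops before $\tau$, some $i\ge2$ has fewer than $m$ objective replicates. The baseline and the instance changing $(i,0)$ to $N_1^-$ are then both cheap, as required.

Otherwise, let $(i,j_i)$ be a least-sampled constraint of system $i$ at time $\tau$. Let $m_i$ be its number of replicates, and put $M=\sum_im_i$.

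*Case 1: $M\ge\rho m$. The leader is overtaken.*

Among the $k$ systems that define $\tau$, choose $p$ with $m_p\le M/k$. After $\tau$, draw $(p,0)$ from $N_1^-$. The instance that changes only $(p,0)$ to $N_1^-$ is cheap, and its best system is $p$. Compare it with the following instances.

| Changes from the baseline | Best system | Price |
|---|---|---|
| $(p,0)$ to $N_0$ and $(p,j)$ to $N_1^-$, for some $j\ge1$ | 1 | final count of $(p,j)$ |
| $(p,0)$ to $N_0$ and $(i,0)$ to $N_2^-$, for some $i\ne p$ | $i$ | final count of $(i,0)$ |
| $(p,0)$ to $N_2^+$ | 1 | final count of $(p,0)$ |

Suppose none of these is cheap. Then all $r$ objectives and all $s$ constraints of $p$ have at least $m$ replicates each. The constraints of the other systems have at least $s(M-m_p)$ in total. Thus
$$n\ge(r+s)m+s\rho m(1-1/k)=vm,$$
a contradiction.

*Case 2: $M<\rho m$. The leaders become infeasible.*

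After $\tau$, draw $(i,j_i)$ from $N_1^-$ for every $i\le r-2$. Let $\nu'$ be the instance that makes exactly these $r-2$ changes. Its best system is $r-1$. Its price is $M'=\sum_{i\le r-2}m_i<\rho m$, so it is cheap. Compare it with the following instances.

| Change from $\nu'$ | Best system | Price |
|---|---|---|
| $(r-1,j)$ to $N_1^-$, for some $j\ge1$ | $r$ | $M'$ + final count of $(r-1,j)$ |
| $(i,j_i)$ to $N_2^+$, for some $i\le r-2$ | $i$ | $M'$ + count of $(i,j_i)$ after $\tau$ |

Suppose none of these is cheap. Then the procedure has drawn the following disjoint groups of replicates:

- at least $(r-1-k)m$ on objectives;
- at least $sM'$ on the constraints of systems $1,\dots,r-2$ by time $\tau$;
- at least $(r-2)(m-M')$ on those constraints after $\tau$;
- at least $s(m-M')$ on the constraints of system $r-1$.

Hence
$$n\ge\big[r+s-(k+1)+(r-2)(1-\rho)\big]m=(r+s+s\rho)m\ge vm,$$
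again a contradiction.

So every run has two cheap instances with different best systems. By Lemma 3 and (5), some member of $\mathcal H$ has $e\le\frac12A^2(1/c+\varepsilon_A)$, while its separation is at least $(A-1)^2/2$. Letting $A\to\infty$ and then $c\uparrow v$ gives $V\ge v$. □

**The converse in Corollary 1.** Repeat the construction of part (i) with a deterministic baseline, in which all constraints equal 1 and the objective of system $i$ equals $i$. Fix $J'>J$. A changed output keeps its baseline value with probability $e^{-J'}$. Otherwise it equals $+D$ if it is output $(1,0)$, and $-D$ in the other cases.

The divergence from the baseline law to the changed law is exactly $J'$. Take the level to be $0$ if the best system's objective was changed, and $b+\frac12$ otherwise. Unchanged certificate outputs then have infinite rate, and the rate of the changed output tends to $J'$ as $D\to\infty$.

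For large $D$, all these instances therefore have $\kappa>J$. Lemma 3 applies with $c=J'/(r+s)$. Let $J'\downarrow J$. □
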